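# The Boolean Structure of Monotonic and Dual Monotonic Language Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange, Zeugmann and Kapur compared, two at a time, the types of monotonic and dual monotonic learning of indexed families from text and from informant. We determine *all* relations between intersections, unions and complements of these types, for each of the three usual kinds of hypothesis space. Beyond the known inclusions, three further laws hold for exact and for class preserving learning, and two hold for class comprising learning. These laws imply every valid relation, and the Venn diagrams have exactly 55 and 56 non-empty regions, respectively.

The classification extends to learners with an arbitrary oracle. It is unchanged unless the oracle computes $\emptyset'$. From there on 31 regions remain, and from $\emptyset''$ on 25. Finally, we characterize monotonic and dual monotonic learnability by unrestricted learners. The criterion is $\Pi_5$-complete, and an oracle achieves the full power of these learners if and only if it computes $\emptyset'''$.

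## 1. Introduction

In Gold's [4] model of inductive inference, a machine receives examples of an unknown language and emits guesses which have to stabilize on a correct one. A *text* supplies positive examples, and an *informant* supplies both positive and negative ones. Since Angluin [1], much of the theory has concerned indexed families of recursive languages. The guesses may come from the given family (*exact* learning), from another enumeration of the same languages (*class preserving* learning), or from a larger family (*class comprising* learning). We refer to these as the three *modes*.

One may also demand that the guesses improve steadily. Jantke [6] and Wiehagen [18] formalized learning by generalization as strong-monotonic, monotonic and weak-monotonic inference. The dual notions describe learning by specialization (cf. [7, 13]). The hierarchy theorem of Lange, Zeugmann and Kapur [13], which builds on [12], tells for any two of the resulting types whether one contains the other. Similar maps were later drawn for recursively enumerable languages and for further constraints (cf., e.g., [2, 5, 10, 11, 16]).

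Such maps do not say what follows when a family is learnable in several ways, each by a machine of its own. The closest result known to us is due to Kapur [9]. He showed that imposing certain monotonicity constraints on a single learner is more restrictive than intersecting the corresponding types.

We settle this question for each mode. For exact and for class preserving learning we prove

$$
\begin{aligned}
MON\text{-}TXT\cap MON^d\text{-}TXT\cap FIN\text{-}INF&\subseteq MON^{\&}\text{-}TXT,\\
LIM\text{-}TXT\cap SMON^d\text{-}INF&\subseteq WMON^d\text{-}TXT,\\
MON\text{-}TXT\cap SMON^d\text{-}INF&\subseteq SMON\text{-}INF.
\end{aligned}
$$

For class comprising learning, marked by the prefix $C$, we prove

$$
\begin{aligned}
CSMON^d\text{-}TXT\cap CFIN\text{-}INF&\subseteq CFIN\text{-}TXT,\\
CSMON^d\text{-}TXT\cap CSMON\text{-}INF&\subseteq CSMON\text{-}TXT.
\end{aligned}
$$

Our main result is that the list is now complete. Every combination of learnability and non-learnability that respects these laws and the inclusions of [13] is realized by an indexed family (cf. Theorem 9). The pairwise comparisons of [13] within each mode are the special case of two types.

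Several separations in [13] rest on the halting problem, so we also ask how much computational power they withstand. Oracles have been used under monotonicity constraints by Meyer [15], and for conservative learners by Lange and Zilles [14]. We obtain the classification for *every* oracle. It changes at exactly two places, $\emptyset'$ and $\emptyset''$. The monotonic types themselves keep growing after that, and reach their full extent exactly at $\emptyset'''$ (cf. Theorem 12).

Section 2 provides definitions and tools. The laws are proved in Section 3, and the separating families are built in Section 4. Section 5 combines them into the classification. Section 6 deals with unrestricted learners, and Section 7 states what remains open.

## 2. Preliminaries

We identify strings with natural numbers. For recursion theory we refer to Soare [17]. Let $K=\emptyset'$ be the halting problem. For $k\in K$, let $s_k$ be the running time of program $k$ on input $k$; otherwise $s_k$ is undefined. The predicate "$s_k=s$" is decidable.

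For $n\ge1$, let $h_n(k)$ be the running time of program $k$ on input $k$ with oracle $\emptyset^{(n-1)}$, and let $h_n(k)=0$ if this computation diverges. Thus $h_1(k)=s_k$ for $k\in K$. We use two elementary facts.

**(R1)** The predicate "$r<h_n(k)$" is $\Sigma_n$. If $X$ computes $\emptyset^{(n-1)}$ and an upper bound for $h_n$, then $X$ computes $\emptyset^{(n)}$.

**(R2)** If $K\not\le_T X$, then every $X$-r.e. set containing the complement of $K$ meets $K$. A common element can be found $X$-effectively from an index of the set.

An ***indexed family*** $\mathcal L=(L_j)_{j\in\mathbb N}$ is a uniformly decidable sequence of non-empty languages, called its *members*. A ***hypothesis space*** is a uniformly decidable sequence of languages that includes all members. In the exact mode it is $\mathcal L$ itself, and in the class preserving mode it contains members only. We call these two modes ***narrow***. In the class comprising mode the space is arbitrary. Hypotheses are always given by indices, although we write them as languages.

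A *text* for $C$ lists exactly the elements of $C$, possibly with repetitions. An *informant* lists all numbers, labelled according to membership in $C$. Both are called *presentations*.

A ***sample*** is a pair $D=(D^+,D^-)$ of finite sets. A set $A$ ***fits*** $D$ if $D^+\subseteq A$ and $D^-\cap A=\emptyset$. In this case $D$ is a *sample of $A$*. By $\mathcal L(D)$ we denote the set of members fitting $D$. Unions of samples are taken componentwise, and the data read up to any step form a sample. When learning from text is concerned, only samples with $D^-=\emptyset$ are admitted, and we identify $D$ with $D^+$.

**Definition 1. (Gold [4])** *An inductive inference machine (IIM) with oracle $X$ reads one example per step and outputs an index or nothing. Its **current** hypothesis is its last output. It **learns** $\mathcal L$ if, on every presentation of every member $C$, its current index is eventually constant and describes $C$.*

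Only the IIM has access to the oracle. Families and hypothesis spaces remain uniformly decidable.

**Definition 2. (cf. [6, 13, 18])** *A learner obeys one of the following constraints if the stated condition holds whenever it outputs $A$, and later $B$, on a presentation of a member $C$.*

| Symbol | Name in [13] | Condition |
|---|---|---|
| $\mathsf F$ | $FIN$, $SMON^{\&}$ | $A=B$ |
| $\mathsf S$ | $SMON$ | $A\subseteq B$ |
| $\mathsf S^d$ | $SMON^d$ | $B\subseteq A$ |
| $\mathsf M$ | $MON$ | $A\cap C\subseteq B$ |
| $\mathsf M^d$ | $MON^d$ | $B\subseteq A\cup C$ |
| $\mathsf M^{\&}$ | $MON^{\&}$ | $A\cap C\subseteq B\subseteq A\cup C$ |
| $\mathsf W$ | $WMON$ | $A\subseteq B$, if $A$ fits the data read when $B$ is output |
| $\mathsf W^d$ | $WMON^d$ | $B\subseteq A$, if $A$ fits the data read when $B$ is output |
| $\mathsf L$ | $LIM$ | none |

Each symbol also denotes the collection of indexed families learnable from text under the constraint. The first six constraints are called ***pointwise***. For them, a subscript $i$ indicates learning from informant, and $R_I(A,B,C)$ denotes the condition belonging to the type $I$. The other three constraints allow every indexed family to be learned from informant, by identification by enumeration [13, Corollary 11].

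This leaves **fifteen types**. The mode is fixed by the context, and we write $I[X]$ when the oracle needs to be displayed.

Every pointwise condition holds if $A=B$, and those for $\mathsf M$ and $\mathsf M^d$ also hold if $B=C$. We further use the *delay principle*: a machine that outputs nothing but the current hypothesis of an IIM $N$, possibly under another index, obeys every constraint that $N$ obeys.

**Definition 3.** *Let $I$ be a pointwise type. A pair $(A,D)$ is **$I$-safe** for $\mathcal L$ if every $B\in\mathcal L(D)$ has a sample $E$ such that $R_I(A,B,C)$ holds for all $C\in\mathcal L(E)$. The pair is **$\mathsf W$-safe** if no $B\in\mathcal L(D)$ is a proper subset of $A$.*

*A **cover** of $\mathcal L$ is an $X$-r.e. set of pairs, each consisting of a hypothesis and a sample, that contains for every member $L$ a pair $(L,D)$ with $D$ a sample of $L$.*

For the constraints $\mathsf F$, $\mathsf S$ and $\mathsf S^d$, safety just means that $A=B$, $A\subseteq B$ and $B\subseteq A$, respectively, for all $B\in\mathcal L(D)$. A text sample $D$ of $A$ for which $(A,D)$ is $\mathsf W$-safe is a *tell-tale* in Angluin's sense. Since every superset of $B$ fits every text sample of $B$, we also have

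$$(A,D)\text{ is }\mathsf M\text{-safe},\quad B\in\mathcal L(D),\quad B\subseteq C\in\mathcal L\quad\Longrightarrow\quad A\cap C\subseteq B.\tag{$*$}$$

The next two lemmas adapt the method of characterization by finite sets from [8, 12, 19]. Call $(A,D)$ an *output pair* of a learner if it outputs $A$ after reading the data $D$ on some presentation of some member.

**Lemma 1.** *Let $I$ be pointwise or equal to $\mathsf W$. The output pairs of an $I$-learner for $\mathcal L$ form a cover by $I$-safe pairs.*

*Proof.* The output pairs clearly form a cover. Let $(A,D)$ be one of them, and let $B\in\mathcal L(D)$ with $B\ne A$. Continue the input to a presentation of $B$. The learner later outputs $B$, say on the data $E$. This input begins a presentation of every $C\in\mathcal L(E)$, so $R_I(A,B,C)$ holds in the pointwise case. If $I=\mathsf W$ and $B\subsetneq A$, then $A$ fits $E$ and the constraint is violated. □

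**Lemma 2.** *Let $I\in\{\mathsf F,\mathsf S,\mathsf W,\mathsf F_i,\mathsf S_i,\mathsf S_i^d\}$. If $\mathcal L$ has a cover by $I$-safe pairs over a hypothesis space of the given mode, then $\mathcal L\in I$. For $I=\mathsf W$ the learner can be chosen conservative, that is, it abandons only hypotheses that do not fit the data.*

*Proof.* Call $(A,D)$ *available* at step $t$ if it has been enumerated within $t$ steps, $D$ is part of the data, and $A$ fits the data. The learner keeps its chosen pair as long as that pair is available. Otherwise it chooses the first available pair, if there is one, and outputs its hypothesis.

Let $L$ be the target. Every chosen pair satisfies $L\in\mathcal L(D)$. If $A\ne L$, then $A$ is eventually refuted. For informants this is obvious, and for texts safety excludes $L\subsetneq A$.

Some pair $(L,D)$ is available from some step on. Afterwards only this pair and its predecessors can be chosen, each at most once. So the learner converges to $L$, and it is conservative. This settles $\mathsf W$, $\mathsf F$ and $\mathsf F_i$.

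In a narrow mode, any hypothesis $B$ chosen after $(A,D)$ lies in $\mathcal L(D)$. Safety then gives $A\subseteq B$ for $\mathsf S$ and $\mathsf S_i$, and $B\subseteq A$ for $\mathsf S_i^d$. In the class comprising mode, output instead the union of all hypotheses chosen so far, or their intersection for $\mathsf S_i^d$. By safety these hypotheses are subsets, respectively supersets, of $L$, and the last one is $L$. □

In particular, conservative learning and $WMON^{\&}$ coincide with $\mathsf W$. The first two parts of the next lemma are essentially due to Angluin [1] (cf. also [13, Proposition 1]).

**Lemma 3.**

(1) *$\mathsf L[X]$ does not depend on the mode.*

(2) *If $\mathcal L\in\mathsf L[X]$ for some $X$, then every member has a tell-tale. If every member has a tell-tale, then $\mathcal L\in\mathsf L[K]$.*

(3) *If $K\le_T X$, then no type depends on the mode.*

*Proof.* (1) At step $t$, output the least $j\le t$ such that $L_j$ agrees below $t$ with the current hypothesis of the given learner.

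(2) Suppose the member $A$ has no tell-tale. Build a text for $A$ in rounds. In each round, present the next element of $A$, and then continue with a text for a member $B\subsetneq A$ fitting all data, until $B$ is the current hypothesis. The learner fails on the resulting text.

Conversely, at step $t$ use $K$ to find the least $j\le t$ such that $L_j$ is minimal under inclusion among those of $L_0,\dots,L_t$ that fit the data. The least index of the target qualifies at all large steps, because a tell-tale has then been seen. Every smaller index is eventually refuted or fails to be minimal.

(3) At step $t$, use $K$ to find the least $j\le t$ such that $L_j$ equals the current hypothesis, and output it if it exists. The delay principle applies. □

## 3. Laws of monotonic inference

We start with the inclusions of [13]. We need them for every oracle, so we give short versions of the arguments found there.

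**Theorem 1. (Lange, Zeugmann and Kapur [13])** *The following hold for every mode and every oracle.*

(B1) $\mathsf F\subseteq\mathsf S\cap\mathsf S^d$ *and* $\mathsf S\cup\mathsf S^d\subseteq\mathsf M^{\&}\subseteq\mathsf M\cap\mathsf M^d$, *and likewise with subscript $i$.*

(B2) $I\subseteq I_i$ *for every pointwise text type $I$.*

(B3) $\mathsf M\cup\mathsf S_i\subseteq\mathsf W$ *and* $\mathsf M^d\cup\mathsf W\subseteq\mathsf W^d\subseteq\mathsf L$.

*Moreover, $\mathsf S^d\subseteq\mathsf F$ in the narrow modes, and $\mathsf L\subseteq\mathsf W^d$ in the class comprising mode.*

*Proof.* An $\mathsf S$-learner satisfies $A\subseteq B\subseteq C$, and an $\mathsf S^d$-learner satisfies $C\subseteq B\subseteq A$. This gives (B1). For (B2), convert the informant into a text.

Let $(A,D)$ range over the output pairs of an $\mathsf M$-learner, and $C$ over the members. By $(*)$, the pairs $(A\cap C,D)$ form a $\mathsf W$-safe cover. In a narrow mode use only $C=A$. Hence $\mathsf M\subseteq\mathsf W$.

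Let $(A,D)$ be an output pair of an $\mathsf S_i$-learner such that $A$ fits $D$. Every member $B$ with $D^+\subseteq B\subseteq A$ fits $D$, and therefore equals $A$. So the pairs $(A,D^+)$ give $\mathsf S_i\subseteq\mathsf W$. The conservative learner of Lemma 2 gives $\mathsf W\subseteq\mathsf W^d$.

Now let the mode be narrow. Suppose an $\mathsf M^d$-learner outputs $B$ while an earlier guess $A$ still fits the data. Then we may take $C=A$ and obtain $B\subseteq A$. Hence $\mathsf M^d\subseteq\mathsf W^d$. For a family in $\mathsf S^d$, Lemma 1 shows that no member is properly contained in another. Every guess is a member containing the target, so it is correct. Hence $\mathsf S^d\subseteq\mathsf F$.

In the class comprising mode, let $N$ be any learner from text. Output the intersection of all hypotheses produced by $N$ so far that fit the data, if there are any. This converges to the target. If an earlier intersection still fits the data, then so do all its factors, and it contains the present intersection. Thus $\mathsf L\subseteq\mathsf W^d$, which includes $\mathsf M^d\subseteq\mathsf W^d$. □

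Next we combine several learners. In the narrow modes, the guess of one learner is a possible target of another, and this has the following consequences.

**Theorem 2.** *In the narrow modes, for every oracle,*

(N1) $\mathsf M\cap\mathsf M^d\cap\mathsf F_i\subseteq\mathsf M^{\&}$,

(N2) $\mathsf L\cap\mathsf S_i^d\subseteq\mathsf W^d$,

(N3) $\mathsf M\cap\mathsf S_i^d\subseteq\mathsf S_i$.

*Proof.* (N1) Equality of two members $A$ and $B$ is decidable in $X$. Indeed, run the $\mathsf F_i$-learner on an informant for $A$ until it produces an output, say on the data $D$. Then $A=B$ if and only if $B$ fits $D$.

Now run the monotonic and the dual monotonic learner on the given text. Output the current hypothesis of the first whenever it equals that of the second. This machine learns $\mathcal L$, and it obeys both constraints by the delay principle.

(N2) Let $N$ learn $\mathcal L$ from text, and fix a cover by $\mathsf S_i^d$-safe pairs.

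**IIM $N'$:** "At step $t$, find the first pair $(B,E)$ enumerated within $t$ steps such that $B$ fits $E$, all of $E^+$ has been seen, and $B$ agrees below $t$ with the current hypothesis of $N$. If there is one, test whether $B$ fits $D$ for every previously accepted pair $(A,D)$ whose hypothesis $A$ still fits the data. If so, accept $(B,E)$ and output $B$."

Since $B$ is a member, the test and the safety of $(A,D)$ imply $B\subseteq A$. So $N'$ is dual weak-monotonic.

Let $L$ be the target. From some step on, the pair found is the first pair $(L,E)$ of the cover for which $L$ fits $E$. Hence only finitely many pairs are ever accepted. Let $(A,D)$ be one of them.

*Case 1.* $L\not\subseteq A$. Then $A$ eventually ceases to fit the data.

*Case 2.* $L\subseteq A$. We have $D^+\subseteq L$, since $D^+$ has been seen. We also have $D^-\cap L\subseteq D^-\cap A=\emptyset$. So $L$ fits $D$.

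Thus $(L,E)$ passes the test at all large steps, and $N'$ learns $L$.

(N3) Let $(A,D)$ be an output pair of the $\mathsf M$-learner, and let $(H,E)$ be an output pair of the $\mathsf S_i^d$-learner such that $A$ fits $E$. The resulting pairs $(A,D\cup E)$ form a cover.

Let $B\in\mathcal L(D\cup E)$. Both $A$ and $B$ are members fitting $E$, so both are contained in $H$. Since $H$ is a member too, $(*)$ yields $A=A\cap H\subseteq B$. The cover is therefore $\mathsf S_i$-safe, and Lemma 2 applies. □

In the class comprising mode the mechanism is different: a dual strong-monotonic learner extracts reliable negative examples from a text.

**Theorem 3.** *In the class comprising mode, for every oracle,*

(N4) $\mathsf S^d\cap\mathsf F_i\subseteq\mathsf F$,

(N5) $\mathsf S^d\cap\mathsf S_i\subseteq\mathsf S$.

*Proof.* Let $(H,D)$ be an output pair of the $\mathsf S^d$-learner. Let $(A,E)$ be an output pair of the learner from informant with $H\cap E^-=\emptyset$. The resulting pairs $(A,D\cup E^+)$ form a cover with text samples.

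Every member $B\supseteq D\cup E^+$ is contained in $H$, and therefore fits $E$. Hence $A=B$ in the case of (N4), and $A\subseteq B$ in the case of (N5). Apply Lemma 2. □

Powerful oracles produce stronger laws.

**Theorem 4.** *Let $K\le_T X$. In every mode we have $\mathsf S^d\subseteq\mathsf F$, $\mathsf L\subseteq\mathsf W^d$, and*

(N6) $\mathsf M\cap\mathsf M^d\subseteq\mathsf M^{\&}$,

(N7) $\mathsf M_i\cap\mathsf M_i^d\subseteq\mathsf M_i^{\&}$,

(N8) $\mathsf L\cap\mathsf S_i^d\subseteq\mathsf F_i$.

*If $\emptyset''\le_T X$, then also $\mathsf L\subseteq\mathsf W$.*

*Proof.* The first two inclusions follow from Theorem 1 and Lemma 3(3). Laws (N6) and (N7) are proved like (N1), with $K$ deciding equality.

For (N8), let $A$ be a member. It has a tell-tale $D$, and a sample $E$ such that $(A,E)$ is $\mathsf S_i^d$-safe. Then $\mathcal L(D\cup E)=\{A\}$. Since $\mathsf F_i$-safety is a $\Pi_1$ property, the set of all $\mathsf F_i$-safe pairs over $\mathcal L$ is a cover.

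Similarly, $\mathsf W$-safety is $\Pi_2$. So if $\emptyset''\le_T X$ and $\mathcal L\in\mathsf L$, the set of all $\mathsf W$-safe pairs over $\mathcal L$ is a cover. In both cases Lemma 2 applies. □

## 4. Separating families

To exclude further laws, we need families that miss one type while belonging to as many others as possible.

The symbols $a,b,q,y,z,p_n,q_n$, and $d$ with any tuple of subscripts, denote distinct numbers under a fixed effective coding. Put $P=\{p_n:n\in\mathbb N\}$ and $P_n=\{p_r:r<n\}$. A number is ***beyond*** a sample if it exceeds all subscripts occurring in that sample.

The first nine families are elementary, and several are variants of examples in [13].

**Theorem 5.** *The following hold for every mode and every oracle. The parameters range over all $n$ and all $m>n$.*

| No. | Members | In | Not in |
|---|---|---|---|
| 1 | $\{a\}$; $\{a,b\}$ | $\mathsf S,\mathsf F_i$ | $\mathsf S^d$ |
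| 2 | $P$; $P_n\cup\{q,q_n\}$ | $\mathsf M^{\&},\mathsf F_i$ | $\mathsf S$ |
| 3 | $P\setminus\{p_n\}$ | $\mathsf M^d,\mathsf F_i$ | $\mathsf M$ |
| 4 | $\{z\}$; $\{z\}\cup P$; $\{z,q,q_n\}\cup P_n$ | $\mathsf M,\mathsf F_i$ | $\mathsf M^d$ |
| 5 | $P$; $P\setminus\{p_n\}$ | $\mathsf S_i^d$ | $\mathsf L$ |
| 6 | $\{z\}$; $\{z,p_n\}$ | $\mathsf S$ | $\mathsf S_i^d$ |
| 7 | $P$; $P_n\cup\{q_n\}$ | $\mathsf M^{\&}$ | $\mathsf S_i$ |
| 8 | $P$; $P_n\cup\{q_n\}$; $P_n\cup\{q_n,p_m\}$ | $\mathsf M^d,\mathsf W$ | $\mathsf M_i$ |
| 9 | $\{z\}$; $\{z,q_n\}\cup(P\setminus P_n)$; $\{z,q_n,d_m\}\cup(P_m\setminus P_n)$ | $\mathsf M$ | $\mathsf M_i^d$ |

*Proof.* The $\mathsf F_i$-learners wait for the following data, which determine the target:

- in Family 1, the label of $b$;
- in Family 2, a negative $q$ or a positive $q_n$;
- in Family 3, a negative $p_n$;
- in Family 4, a positive $q_n$, or a negative $q$ together with the label of $p_0$.

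The other learners are as follows. In Families 1 and 6, guess the least member fitting the text. In Families 2 and 7, guess $P$ until some $q_n$ appears, and then guess the target. In Family 5, do the same upon a negative $p_n$. In Family 3, omit the least $p_n$ not yet seen; an element then enters the guess only after it has been seen.

In Families 4, 8 and 9, begin with the first member. Move to the member of the second kind upon seeing an element of $P$ (Family 4) or some $q_n$ (Families 8 and 9). Move to a member of the third kind as soon as the data determine it. In Families 4 and 9 the first guess is contained in the second. In Family 8 the second guess is contained in the target, and only refuted guesses are abandoned. So the stated constraints hold.

For the negative claims, let $A$ be the first member (in Family 3, $A=P\setminus\{p_0\}$), and let $D$ be any sample of $A$ of the relevant kind. By Lemmas 1 and 3(2), it suffices to show that $(A,D)$ is not safe or, in Family 5, that $D$ is not a tell-tale.

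Take $n>0$ beyond $D$. Let $B$ be the member of the second kind, with parameter $n$ where there is one (in Family 3, $B=P\setminus\{p_n\}$). Then $B$ fits $D$. This already settles Families 1, 2, 5, 6 and 7.

In the remaining cases, let $E$ be any sample of $B$, and take $m>n$ beyond $E$. Each of the following members $C$ fits $E$.

- Family 3: $C=P\setminus\{p_m\}$, and $p_n\in(A\cap C)\setminus B$.
- Family 4: $C=\{z,q,q_m\}\cup P_m$, and $p_m\in B\setminus(A\cup C)$.
- Family 8: $C$ is of the third kind with parameters $n,m$, and $p_m\in(A\cap C)\setminus B$.
- Family 9: $C$ is of the third kind with parameters $n,m$, and $p_m\in B\setminus(A\cup C)$. □

All further families are unions of ***blocks***, each written with its own copy of the symbols. Our learners do nothing until the first positive example reveals the block. We specify an r.e. list of decision procedures, and any recursive enumeration of the list serves as the indexing. A symbol involving an undefined $s_k$ is understood to be absent.

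The following three families adapt the constructions for Theorems 4, 29 and 9 of [13], respectively. In particular, the idea of nesting halting problems comes from there.

**Family 10.** Block $k$ consists of $P$ and the sets $P_r$ with $1\le r<h_1(k)$.

**Family 11.** Block $k$ consists of $P$ and the sets $P_r\cup\{d_{s_k,r}\}$ with $r<h_1(k)$.

**Family 12.** Block $(k,l,m)$ contains $A=\{z,p_{s_k}\}$. If $k,l\in K$, it also contains $B=\{z,q_{s_m}\}$.

**Theorem 6.** *Let $K\not\le_T X$.*

(1) *In every mode, Family 10 is in $\mathsf M^d\cap\mathsf S_i^d$ but not in $\mathsf W$.*

(2) *In the class comprising mode, Family 11 is in $\mathsf S^d$ but not in $\mathsf S_i$.*

(3) *In the narrow modes, Family 12 is in $\mathsf L\cap\mathsf M_i^{\&}$ but not in $\mathsf W^d$.*

*Proof.* (1) From text, guess $P$ until $k$ is enumerated into $K$. Afterwards guess the least member fitting the data, which is contained in the target. From informant, guess $P$, and switch to $P_r$ if $p_{r-1}$ is positive and $p_r$ is negative.

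Suppose there is a $\mathsf W$-safe cover. Given $k$, search it for a pair $(A,D)$ and an $r\ge1$ with $D\subseteq P_r$ and $P_{r+1}\subseteq A$ in block $k$. The search succeeds because $P$ is a member. By safety $P_r$ is not a member, so $h_1(k)\le r$. This contradicts (R1).

(2) First guess the union $P\cup\{d_{s_k,r}:r<s_k\}$ of the block, which is uniformly decidable. Switch to the target upon seeing some $d_{s_k,r}$, or some $p_n$ with $s_k\le n$. If $k\notin K$, the first guess is correct.

Suppose there is an $\mathsf S_i$-safe cover. Given $k$, search for a pair $(A,D)$ with $D$ a sample of $P$, and for an $r$ beyond $D$ with $p_r\in A$. If $r<h_1(k)$, the member $P_r\cup\{d_{s_k,r}\}$ fits $D$ and does not contain $A$. So $h_1(k)\le r$, again contradicting (R1).

(3) From text, guess $B$ if $k$ and $l$ have been enumerated into $K$ and $p_{s_k}$ has not been seen. Otherwise guess $A$. From informant, guess $A$, and switch to $B$ if $p_{s_k}$ is negative.

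Suppose $N$ is a $\mathsf W^d$-learner all of whose hypotheses are members. In block $(k,l,m)$, feed it $z,z,z,\dots$. Every initial segment of this input begins a text for $A$. Let $G$ be the first hypothesis containing $z$, if there is one. We apply (R2) three times.

If $k\notin K$, the input is a text for $A$, so $G$ exists. Hence, given $l$ and $m$, we can $X$-effectively find $k=k(l,m)\in K$ for which $G$ exists. From now on $k$ has this value.

If $l\notin K$, then $A$ is the only member containing $z$, so $p_{s_k}\in G$. Hence, given $m$, we can $X$-effectively find $l=l(m)\in K$ with $p_{s_k}\in G$, that is, with $G=A$. From now on $l$ has this value.

If $m\notin K$, the input is a text for $B=\{z\}$, so after $G$ the learner outputs a hypothesis without $p_{s_k}$. This event is $X$-r.e. in $m$. Hence it also occurs for some $m\in K$.

For this $m$, no member is a proper subset of $A$, and $A$ fits all the data. So a hypothesis following $A$ must again be $A$, a contradiction. □

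Next we need families on which different constraints require different *first* guesses. We conceal a given collection of sets behind a halting computation, so that the learner must guess before it sees the collection.

Let $\mathcal F$ be a uniformly decidable list of sets of symbols, possibly including the empty set. Introduce new symbols $[s,x]$. For a set $F$ of symbols define, in block $k$,

$$F^k=\{z\}\cup(F\cap\{y\})\cup\{[s_k,x]:x\in F\setminus\{y\}\}.$$

Block $k$ of the family $\widehat{\mathcal F}$ lists $F^k$ for all $F\in\mathcal F$ with $y\notin F$. If $k\in K$, it also lists those with $y\in F$. Thus the block contains only the language $\{z\}$ if $k\notin K$. Otherwise it is a copy of $\mathcal F$ with $z$ added to each set.

**Lemma 4.** *Let $K\not\le_T X$, let $I$ be pointwise, and let $\widehat{\mathcal F}\in I$. Let $D_0$ be the empty sample if $I$ is a text type, and $(\emptyset,\{y\})$ otherwise. Then some pair $(H,D_0)$ is $I$-safe for $\mathcal F$. In the narrow modes one can take $H\in\mathcal F$.*

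*Proof.* Take an $I$-safe cover. Consider the set of all $k$ for which it contains a pair $(A,D)$ such that, in block $k$,

- $z\in A$,
- $D$ is a sample of $\{z\}$, and
- $D$ mentions no symbol $[s_k,x]$.

This set is $X$-r.e. and contains the complement of $K$. By (R2), we may fix such $k$, $A$ and $D$ with $k\in K$.

Let $\iota(y)=y$, and $\iota(x)=[s_k,x]$ for $x\ne y$. Put $H=\iota^{-1}(A)$. In a narrow mode, $A=F^k$ for some $F\in\mathcal F$, and then $H=F$.

If $B\in\mathcal F(D_0)$, then $B^k$ fits $D$. Let $E$ be the sample of $B^k$ provided by safety. Its preimage under $\iota$ is a sample of $B$. If $C\in\mathcal F$ fits this preimage, then $C^k$ fits $E$, because $B^k$ and $C^k$ agree outside the range of $\iota$. Hence $R_I(A,B^k,C^k)$ holds. Taking preimages gives $R_I(H,B,C)$. □

Families 16–18 below sharpen the difference between conjunction and intersection observed by Kapur [9].

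**Theorem 7.** *Let $K\not\le_T X$. The following hold for $\widehat{\mathcal F}$.*

| No. | $\mathcal F$ | Modes | In | Not in |
|---|---|---|---|---|
| 13 | $\emptyset$; $\{a\}$ | all | $\mathsf S,\mathsf S_i^d$ | $\mathsf F_i$ |
| 14 | $\{a\}$; $\{b\}$ | comprising | $\mathsf S,\mathsf S^d$ | $\mathsf F_i$ |
| 15 | $\{a\}$; $\{b\}$; $\{a,b\}$ | narrow | $\mathsf M^d,\mathsf W,\mathsf S_i^d$ | $\mathsf S_i$ |
| 16 | $\{a\}$; $\{a,p_n\}$; $\{b\}\cup P$; $\{b,q_n\}\cup P_n$ | all | $\mathsf M,\mathsf M^d$ | $\mathsf M_i^{\&}$ |
| 17 | $\{a\}$; $\{a\}\cup P$; $\{y,b\}\cup P$; $\{y,b,q,q_n\}\cup P_n$ | all | $\mathsf M,\mathsf M^d,\mathsf S_i,\mathsf S_i^d$ | $\mathsf M^{\&}$ |
| 18 | $\{a\}$; $\{y,a\}\cup P$; $\{y,b\}\cup P$; $\{y,b,q,q_n\}\cup P_n$ | comprising | $\mathsf M,\mathsf M^d,\mathsf F_i$ | $\mathsf M^{\&}$ |

*Proof.* We begin with the negative claims, using the set $H$ of Lemma 4. In Families 13 and 14, $H$ would equal two different sets. In Family 15, it would be a least set of $\mathcal F$, and there is none.

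In Families 16–18, apply the $\mathsf M$-condition with $B=\{a\}$ and $C$ of the second kind. This gives $p_n\notin H$ for all large $n$. Then apply the $\mathsf M^d$-condition with $B$ the third set and $C$ of the fourth kind with large $n$. Since $p_n\in B\setminus C$, this gives $p_n\in H$ for all large $n$, a contradiction.

For the positive claims, say that a learner *opens* with a set $H$ not containing $y$ if its first guess in block $k$ is $H^k$. This guess is correct if $k\notin K$, and it is admissible in the exact mode if $H\in\mathcal F$. The learner keeps it until $k$ is enumerated into $K$. From then on it can decode the data, so we describe its further guesses in terms of $\mathcal F$.

In Families 13 and 14, open with $\emptyset$ for $\mathsf S$. In Families 13–15, open with $\bigcup\mathcal F$ for $\mathsf S^d$ or $\mathsf S_i^d$. In each of these cases, switch to the target if and when the data determine it.

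In Family 15, for $\mathsf M^d$ open with $\{a,b\}$, and guess the set of decoded data once it is non-empty. For $\mathsf W$ open with $\{a\}$, and guess the set of decoded data once it contains $b$.

In Families 16–18, for $\mathsf M$ open with $\{a\}$. For $\mathsf M^d$ open with $\{b\}\cup P$ in Family 16, and with $\{a\}\cup P$ in the other two. Afterwards, output a set of the second or fourth kind as soon as the data determine it. Until then, guess the first set if $a$ has been seen, and the third if $b$ has been seen.

Only the step from the opening to this intermediate guess needs checking. For $\mathsf M$, the symbol $a$ is dropped only if the target lacks it. For $\mathsf M^d$, the opening contains $P$, and all elements of the intermediate guess outside $P$ belong to the target.

Finally, consider Families 17 and 18 on an informant. Here the learner first waits for the label of $y$. If it is positive, then $k\in K$, and the target is determined by a positive $a$, a positive $q_n$, or a positive $b$ together with a negative $q$. The learner then outputs only the target.

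If $y$ is negative, the target in Family 18 is $\{a\}^k$. In Family 17, open with $\{a\}$ for $\mathsf S_i$ and with $\{a\}\cup P$ for $\mathsf S_i^d$. Switch to the target when the label of $p_0$ is decoded. □

One more separation survives the halting oracle. Choose a recursive predicate $Q$ such that $r<h_2(k)$ if and only if $\exists u\,\forall v\,Q(k,r,u,v)$.

**Family 19.** Block $k$ consists of $P$ and, for all $r$ and $u$, the set

$$B_{r,u}=(P\setminus\{p_r\})\cup\{d_{r,u,v}: v\text{ is least with }\neg Q(k,r,u,v)\}.$$

Thus $P\setminus\{p_r\}$ is a member if and only if $r<h_2(k)$.

**Theorem 8.** *Let $K\le_T X$ and $\emptyset''\not\le_T X$. Then Family 19 is in $\mathsf M^d\cap\mathsf M_i^{\&}$ but not in $\mathsf W$.*

*Proof.* By Lemma 3(3), we may work in the class comprising mode. From informant, on the data $D$ guess a canonical index of $(P\cup D^+)\setminus D^-$. Every change corrects an error, and each member of the block is a finite variant of $P$. So this is an $\mathsf M_i^{\&}$-learner.

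From text, output the target if some $d_{r,u,v}$ has been seen. Otherwise let $p_r$ be the least unseen element of $P$. At step $t$, guess $P\setminus\{p_r\}$ if $K$ confirms $\forall v\,Q(k,r,u,v)$ for some $u\le t$, and guess $P$ if not. This converges correctly; for the target $P$, note that eventually $r\ge h_2(k)$. Apart from a switch to the target, an element enters the guess only after it has been seen. So this is an $\mathsf M^d$-learner.

Suppose there is a $\mathsf W$-safe cover. Given $k$, use $K$ to find in it a pair $(P,D)$ and an $r$ with $D\subseteq P_r$. Then $P\setminus\{p_r\}$ is not a member, so $h_2(k)\le r$. This contradicts (R1). □

## 5. Completeness of the laws

The *sum* of two families $\mathcal L_0$ and $\mathcal L_1$ lists the languages $\{2x+e:x\in L\}$ for $e\in\{0,1\}$ and $L\in\mathcal L_e$.

**Lemma 5.** *A sum belongs to a type if and only if both summands do.*

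*Proof.* Given learners for the summands, wait for a positive example. Its parity tells which learner to run on the data of that parity.

Conversely, translate a presentation for $\mathcal L_e$ by $x\mapsto2x+e$. For an informant, insert all numbers of the other parity as negative examples. Run the learner for the sum and output the preimages of its hypotheses. In a narrow mode, hypotheses from the other summand are recognized by the parity of their least element. They are suppressed in the output, and replaced by a fixed member in a class preserving space. These operations preserve the mode and all constraints. □

We distinguish four cases.

| Case | Oracle and mode | Laws besides (B1)–(B3) |
|---|---|---|
| I | $K\not\le_T X$, narrow | $\mathsf S^d\subseteq\mathsf F$, (N1)–(N3) |
| II | $K\not\le_T X$, class comprising | $\mathsf L\subseteq\mathsf W^d$, (N4), (N5) |
| III | $K\le_T X$ and $\emptyset''\not\le_T X$, any mode | $\mathsf S^d\subseteq\mathsf F$, $\mathsf L\subseteq\mathsf W^d$, (N6)–(N8) |
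| IV | $\emptyset''\le_T X$, any mode | those of Case III, and $\mathsf L\subseteq\mathsf W$ |

Cases I and II include ordinary IIMs. Read each law as a list of rules of the form "a family in all these types is also in that type." Call a subset of the fifteen type symbols ***closed*** if it is closed under the rules of the case at hand. We can now state the main result.

**Theorem 9.** *Fix a mode and an oracle, and let $\Pi$ be a set of types. There is an indexed family belonging to all types in $\Pi$ and to no other type if and only if $\Pi$ is closed. The number of closed sets is 55, 56, 31 and 25 in Cases I, II, III and IV, respectively.*

*Proof.* Necessity is the content of Theorems 1–4. For sufficiency, let $\Pi$ be closed.

*Claim.* For every $J\notin\Pi$ there is a family outside $J$ that belongs to all types in $\Pi$.

Order the types by (B1)–(B3). If $\Pi$ omits a type, it omits every type below it. In each row of the following table, remove the types below or equal to those known to be omitted. Every remaining type lies above or equals one in the third column. The family in the last column belongs to the types of the third column, and not to $J$.

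| $J$ | Condition | Minimal remaining types | Family |
|---|---|---|---|
| $\mathsf S^d$ | none | $\mathsf S,\mathsf F_i$ | 1 |
| $\mathsf S$ | $\mathsf S^d\notin\Pi$ | $\mathsf M^{\&},\mathsf F_i$ | 2 |
| $\mathsf M$ | none | $\mathsf M^d,\mathsf F_i$ | 3 |
| $\mathsf M^d$ | none | $\mathsf M,\mathsf F_i$ | 4 |
| $\mathsf M^{\&}$ | Case I, $\mathsf F_i\notin\Pi$ | $\mathsf M,\mathsf M^d,\mathsf S_i,\mathsf S_i^d$ | 17 |
| $\mathsf M^{\&}$ | Case II | $\mathsf M,\mathsf M^d,\mathsf F_i$ | 18 |
| $\mathsf W$ | Case I or II | $\mathsf M^d,\mathsf S_i^d$ | 10 |
| $\mathsf W$ | Case III, $\mathsf S_i^d\notin\Pi$ | $\mathsf M^d,\mathsf M_i^{\&}$ | 19 |
| $\mathsf W^d$ | Case I, $\mathsf S_i^d\notin\Pi$ | $\mathsf L,\mathsf M_i^{\&}$ | 12 |
| $\mathsf L$ | none | $\mathsf S_i^d$ | 5 |
| $\mathsf F_i$ | Case I (hence $\mathsf S^d\notin\Pi$) | $\mathsf S,\mathsf S_i^d$ | 13 |
| $\mathsf F_i$ | Case II | $\mathsf S,\mathsf S^d$ | 14 |
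| $\mathsf S_i$ | $\mathsf S_i^d\notin\Pi$ | $\mathsf M^{\&}$ | 7 |
| $\mathsf S_i$ | Case I, $\mathsf M\notin\Pi$ | $\mathsf M^d,\mathsf W,\mathsf S_i^d$ | 15 |
| $\mathsf S_i$ | Case II | $\mathsf S^d$ | 11 |
| $\mathsf S_i^d$ | none | $\mathsf S$ | 6 |
| $\mathsf M_i^{\&}$ | Case I or II | $\mathsf M,\mathsf M^d$ | 16 |
| $\mathsf M_i$ | none | $\mathsf M^d,\mathsf W$ | 8 |
| $\mathsf M_i^d$ | none | $\mathsf M$ | 9 |

It suffices to prove the claim for the *maximal* omitted types, since a family outside a type is outside every smaller one. So assume that all types strictly above $J$ lie in $\Pi$. We check that a row applies.

- $J=\mathsf F$ is impossible. We would have $\mathsf S^d,\mathsf F_i\in\Pi$, and these give $\mathsf F\in\Pi$ in every case.
- If $J=\mathsf S$, then $\mathsf S_i\in\Pi$. Hence $\mathsf S^d\notin\Pi$, by (N5) or by $\mathsf S^d\subseteq\mathsf F$.
- If $J=\mathsf M^{\&}$, then (N6) excludes Cases III and IV. In Case I, (N1) gives $\mathsf F_i\notin\Pi$.
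- If $J=\mathsf W$, then $\mathsf L\in\Pi$, which excludes Case IV. In Case III, (N8) gives $\mathsf S_i^d\notin\Pi$.
- If $J=\mathsf W^d$, then $\mathsf L\in\Pi$. So we are in Case I, and (N2) gives $\mathsf S_i^d\notin\Pi$.
- If $J=\mathsf F_i$, then (N8) excludes Cases III and IV.
- If $J=\mathsf S_i$ and $\mathsf S_i^d\in\Pi$, then (N8) excludes Cases III and IV. In Case I, (N3) gives $\mathsf M\notin\Pi$.
- If $J=\mathsf M_i^{\&}$, then (N7) excludes Cases III and IV.

The other types have unconditional rows. This proves the claim.

By Lemma 5, the sum of the finitely many families given by the claim belongs to exactly the types in $\Pi$. If $\Pi$ contains all types, take a family with a single language.

It remains to count. An upward closed set of informant types has one of nine sets of minimal elements:

$$\emptyset,\ \{\mathsf M_i\},\ \{\mathsf M_i^d\},\ \{\mathsf M_i,\mathsf M_i^d\},\ \{\mathsf M_i^{\&}\},\ \{\mathsf S_i\},\ \{\mathsf S_i^d\},\ \{\mathsf S_i,\mathsf S_i^d\},\ \{\mathsf F_i\}.$$

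For each upward closed set of text types, the next table gives the number of these that complete it to a closed set.

| Minimal text types | I | II | III | IV |
|---|---|---|---|---|
| none | 6 | 6 | 5 | 5 |
| $\mathsf L$ | 5 | 0 | 0 | 0 |
| $\mathsf W^d$ | 6 | 6 | 4 | 0 |
| $\mathsf W$ | 9 | 9 | 6 | 6 |
| $\mathsf M^d$ | 4 | 4 | 2 | 0 |
| $\mathsf M^d,\mathsf W$ | 7 | 7 | 4 | 4 |
| $\mathsf M$ | 6 | 7 | 4 | 4 |
| $\mathsf M,\mathsf M^d$ | 4 | 6 | 0 | 0 |
| $\mathsf M^{\&}$ | 4 | 5 | 3 | 3 |
| $\mathsf S$ | 3 | 3 | 2 | 2 |
| $\mathsf S^d$ | 0 | 1 | 0 | 0 |
| $\mathsf S,\mathsf S^d$ | 0 | 1 | 0 | 0 |
| $\mathsf F$ | 1 | 1 | 1 | 1 |

The column sums are 55, 56, 31 and 25. □

**Corollary 10.** *For every mode and oracle, $I_1\cap\dots\cap I_m\subseteq J_1\cup\dots\cup J_n$ holds if and only if some $J_j$ belongs to the closure of $\{I_1,\dots,I_m\}$.*

Indeed, a family realizing this closure is a counterexample whenever no $J_j$ belongs to it. Every inclusion between Boolean combinations of types is a conjunction of inclusions of this form, so the corollary decides all of them.

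In [13] the constraints are stated for consecutive hypotheses. Reading this as "adjacent" can affect only $\mathsf W^d$, and Theorem 9 holds under that reading as well. Our $\mathsf W^d$-learners obey the condition for all pairs. The negative argument for Family 12 uses only adjacent pairs, and it applies unchanged to every sum containing that family.

## 6. Monotonic inference by unrestricted learners

Let $I[*]$ be the union of the types $I[X]$ over all oracles $X$. It describes learners that are not required to be computable, and by Lemma 3(3) it does not depend on the mode. We ask which oracles achieve $I[X]=I[*]$.

Call $\mathsf M$, $\mathsf M^d$, $\mathsf M^{\&}$ and their informant versions the six *monotonic types*. Characterizations for computable learners are given in [8, 12, 19]. Once the halting oracle is present, a separate condition on each member suffices.

**Theorem 11.** *Let $I$ be a monotonic type and let $K\le_T X$. Then $\mathcal L\in I[X]$ if and only if*

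(1) *there is an $X$-recursive sequence $(D_j)$ such that $D_j$ is a sample of $L_j$ and $(L_j,D_j)$ is $I$-safe, and*

(2) *if $I$ is a text type, every member has a tell-tale.*

*Consequently, $\mathcal L\in I[*]$ if and only if these conditions hold without the requirement that $(D_j)$ be $X$-recursive.*

*Proof.* For necessity, use $K$ to find a pair for $L_j$ in the cover of Lemma 1, and apply Lemma 3(2).

For sufficiency, let $N$ be an exact learner for $\mathcal L$ with oracle $K$. For texts it exists by Lemma 3, and for informants by identification by enumeration.

**IIM $N'$:** "Let $E$ be the data, and let $j$ be the current index of $N$. Output $j$ if $D_j$ is part of $E$ and $R_I(A,L_j,C)$ holds for all earlier outputs $A$ of $N'$ and all $C\in\mathcal L(E)$."

The test is $\Pi_1$, so $X$ can perform it. Since the target $L$ lies in $\mathcal L(E)$, the constraint is obeyed.

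Only finitely many indices $h$ are ever output, and $L\in\mathcal L(D_h)$ for each of them. By safety, once the data $E$ are large enough, $R_I(L_h,L,C)$ holds for all these $h$ and all $C\in\mathcal L(E)$. So the final index of $N$ passes the test at all large steps. □

**Theorem 12.** *In every mode, $I[X]=I[*]$ holds if and only if $\emptyset^{(n)}\le_T X$, where*

(1) *$n=1$ for $\mathsf F,\mathsf S,\mathsf S^d,\mathsf F_i,\mathsf S_i,\mathsf S_i^d$, and, in the narrow modes, for $\mathsf W^d$;*

(2) *$n=2$ for $\mathsf W$;*

(3) *$n=3$ for the six monotonic types.*

*Proof.* Lemma 3 and Theorem 4 give $\mathsf W[*]=\mathsf W^d[*]=\mathsf L[*]=\mathsf L[K]$. Sufficiency for $\mathsf W$ and $\mathsf W^d$ now follows from Theorem 4, and necessity from Families 10, 12 and 19.

For the other types in (1), safety is $\Pi_1$. So $K$ suffices by Lemmas 1 and 2, together with $\mathsf S^d[*]=\mathsf F[*]$.

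For necessity, let block $k$ consist of $P$ and the sets $P_r\cup\{q_r\}$ with $r<h_1(k)$. This family is in $\mathsf F[K]$, since $q_r$ or $p_{h_1(k)}$ identifies the target. Suppose it has an $\mathsf S_i$-safe or an $\mathsf S_i^d$-safe cover. Given $k$, search for a pair $(A,D)$ with $D$ a sample of $P$, and for an $r$ beyond $D$ with $p_r\in A$ and $q_r\notin A$. The set $P_r\cup\{q_r\}$ fits $D$ and is incomparable with $A$. Hence $h_1(k)\le r$, and $K\le_T X$ by (R1). All six types lie between $\mathsf F$ and one of $\mathsf S_i$, $\mathsf S_i^d$, so (1) is proved.

For (3), safety is $\Pi_3$, so $\emptyset'''$ suffices by Theorem 11. For necessity, we associate a family $\mathcal L_Q$ with every r.e. set $Q\subseteq\mathbb N^4$. Its block $k$ consists of $P$ and the languages

$$
\begin{aligned}
B_{r,u}&=P_r\cup\{d_{r,u}\}\cup\{q_v:v\ge r\}&&(r,u\in\mathbb N),\\
C_{r,u,v}&=(B_{r,u}\setminus\{q_v\})\cup\{p_v\}&&(v\ge r,\ (k,r,u,v)\in Q).
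\end{aligned}
$$

Call $r$ *bad for $k$* if there is a $u$ such that $(k,r,u,v)\in Q$ for infinitely many $v$.

*Claim A.* If only finitely many numbers are bad for each $k$, then $\mathcal L_Q\in\mathsf M^{\&}[*]$.

No member properly contains another, so tell-tales exist. Call a member *isolated* if one of its text samples fits no other member. If all members of $\mathcal L_Q(D)$ other than $A$ are isolated, then $(A,D)$ is $\mathsf M^{\&}$-safe.

Each $C_{r,u,v}$ is isolated by $\{d_{r,u},p_v\}$, which is therefore a safe sample for it. It follows that $\{d_{r,u}\}$ is a safe sample for $B_{r,u}$.

If $r$ is not bad, then $B_{r,u}$ is isolated by $d_{r,u}$ together with finitely many $q_v$. Choose $n$ above all bad numbers. Every $B_{r,u}$ or $C_{r,u,v}$ containing $P_{n+1}$ has $r\ge n$, and so is isolated. Hence $P_{n+1}$ is a safe sample for $P$. Theorem 11 proves the claim.

*Claim B.* Let $D$ be a sample of $P$ in block $k$, and let $(P,D)$ be $\mathsf M_i$-safe or $\mathsf M_i^d$-safe. Then no $r$ beyond $D$ is bad for $k$.

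Suppose $r$ is beyond $D$ and is bad by virtue of $u$. Then $B_{r,u}$ fits $D$, and every sample of $B_{r,u}$ is fitted by some member $C_{r,u,v}$. But

$$p_v\in(P\cap C_{r,u,v})\setminus B_{r,u}\qquad\text{and}\qquad q_v\in B_{r,u}\setminus(P\cup C_{r,u,v}).$$

So neither kind of safety holds. This proves the claim.

Now assume $I[X]=I[*]$ for a monotonic type $I$. Then every family covered by Claim A belongs to $\mathsf M_i[X]$ or to $\mathsf M_i^d[X]$.

*Claim C.* $K\le_T X$.

Take $Q=\{(k,r,u,v):v<h_1(u)\}$. No number is bad, so $\mathcal L_Q$ has a monotonic or dual monotonic learner $N$ from informant with oracle $X$. In block $0$, fix an initial segment $\sigma$ of an informant for $P$ on which $N$ outputs $P$. Fix $r$ beyond $\sigma$.

Given $u$, continue $\sigma$ effectively to an informant for $B_{r,u}$. Search for a longer initial segment $\tau$, a hypothesis $H$ output on $\tau$, and a $v\ge r$ beyond $\tau$ such that $p_v\notin H$ and $q_v\in H$. The search succeeds because $N$ eventually outputs $B_{r,u}$.

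If $C_{r,u,v}$ were a member, then $\tau$ would begin an informant for it. The step from $P$ to $H$ would then violate monotonicity at $p_v$ and dual monotonicity at $q_v$. Hence $h_1(u)\le v$, and (R1) proves the claim.

Every $\Sigma_3$ predicate of $(k,r)$ has the form "there is a $u$ such that $(k,r,u,v)\in Q$ for infinitely many $v$" with $Q$ recursive (cf. [17]). So, for $n=2$ and for $n=3$, we can choose $Q$ such that $r$ is bad for $k$ exactly if $r<h_n(k)$. By Claim A, Theorem 11 and Claim B, the oracle $X$ computes upper bounds for $h_2$ and $h_3$. Two applications of (R1) give $\emptyset''\le_T X$ and then $\emptyset'''\le_T X$. □

The same families show that the criterion of Theorem 11 cannot be logically simplified. By an index of a family we mean a program deciding "$x\in L_j$." For index sets of unconstrained computable learning, see Beros [3].

**Corollary 13.** *For each monotonic type $I$, the set of indices of indexed families in $I[*]$ is $\Pi_5$-complete.*

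*Proof.* Being an index of an indexed family is $\Pi_2$. The existence of tell-tales for all members is $\Pi_4$, and that of safe samples is $\Pi_5$. This gives the upper bound.

Let $Z$ be $\Pi_5$. Finiteness of sets r.e. in $\emptyset''$ is $\Sigma_4$-complete (cf. [17]). So there are uniformly $\Sigma_3$ sets $U_{e,k}$ such that $e\in Z$ if and only if $U_{e,k}$ is finite for every $k$. Choose uniformly recursive sets $Q_e$ for which $U_{e,k}$ is the set of numbers bad for $k$.

If $e\in Z$, then $\mathcal L_{Q_e}\in\mathsf M^{\&}[*]\subseteq I[*]$ by Claim A. If $e\notin Z$, then by Claim B and Lemma 1 the family is in neither $\mathsf M_i[*]$ nor $\mathsf M_i^d[*]$, and hence not in $I[*]$. □

In particular, no condition with the $\Pi_4$ form of Angluin's tell-tale condition describes monotonic or dual monotonic learnability by unrestricted learners.

## 7. Conclusions and Open Problems

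For each mode and each oracle, we have determined the Boolean algebra generated by the types of monotonic and dual monotonic learning from text and informant. For ordinary IIMs, the pairwise hierarchy of [13] has to be supplemented by (N1)–(N3) in the narrow modes and by (N4) and (N5) in the class comprising mode, and by nothing else.

The classification also measures the strength of the known separations. In the narrow modes, dual weak-monotonic learning is weaker than learning in the limit exactly when the oracle does not compute $\emptyset'$. Weak-monotonic learning is weaker exactly when the oracle does not compute $\emptyset''$. Monotonicity lies between the strong and the weak constraint in learning power, yet it needs a stronger oracle than either to reach its full extent.

Theorem 9 treats one mode at a time. Relations that mix different modes in a single formula are not classified here. We also leave open the corresponding problem for further conjunctions of constraints on one learner, and for learners with a bounded number of mind changes.
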